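\documentclass[10pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem*{theorem}{Theorem}
\newcommand{\ga}{\mathfrak{a}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hc}{\mathbf{c}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Sharp Gaussian approximation of the finite-time Lyapunov spectrum for Brownian products on simple Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint law of all finite-time Lyapunov exponents is studied for a continuous product of random transformations, driven by isotropic Gaussian white noise, in a noncompact simple Lie group of real rank $r\ge2$. Let $t$ be the time, in units fixed by the shortest restricted root. The total variation distance from the Gaussian law given by the Iwasawa decomposition is shown to be of order $\min(1,\sqrt{r/t})$. An explicit correction of the mean reduces it to $\min(1,\sqrt{r/t^2})$, and a further correction of the covariance to $\min(1,\sqrt{r/t^3})$. No Gaussian law achieves a smaller order. The bounds are two-sided and hold for every $t>0$, with constants independent of the group. Hence the whole spectrum is asymptotically Gaussian in total variation if and only if $t/r^{1/3}\to\infty$.
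\end{abstract}

\section{Introduction}

The stretching of a fluid element in a random flow and the transmission through a disordered wire are both governed by the singular values of a time-ordered product
\begin{equation}\label{texp}
g(T)=\mathrm{T}\exp\int_0^T X(s)\dd s ,
\end{equation}
where $X$ is a random process in a Lie algebra fixed by the symmetries of the problem \cite{fgv,beenakker}. The logarithms of the singular values, divided by $T$, are the finite-time Lyapunov exponents. Their statistics is usually taken to be Gaussian. When the number of exponents is large, one needs to know how large $T$ must be for this to be legitimate, and which Gaussian law should be used.

Gamba \cite{gamba} treated (\ref{texp}) for a real semisimple group and a Gaussian white noise adapted to the Cartan decomposition. He showed that the logarithm of the Abelian factor in the Iwasawa decomposition $g=kan$ is exactly Gaussian. In the units of Sec.~\ref{walk} its law is $\Gamma_0=\cN(t\rho,tI)$, where $t$ is a multiple of $T$ and $\rho$ is half the sum of the positive roots. Since the factor $n$ freezes, he concluded that $\Gamma_0$ describes the Lyapunov exponents for large times, with logarithmic precision. The exponents themselves are given by the Cartan projection $x_t$ of $g(T)$, whose law $P_t$ is not Gaussian.

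For a fixed group much is known. The probabilistic use of Iwasawa coordinates goes back at least to Ref.~\cite{malliavin}. Central limit theorems for $x_t$ are found in Refs.~\cite{babillot,schapira}, and for general random walks in Ref.~\cite{bq}. Anker and Ji \cite{aj} obtained the long-time asymptotics of the heat kernel of a symmetric space in terms of Harish-Chandra's $\hc$-function, with errors that depend on the space. On real hyperbolic spaces Shiozawa \cite{shiozawa} proved a Berry--Esseen bound of order $t^{-1/2}$, and its sharpness in dimension two and in odd dimensions. The first correction to the mean exponents of a discrete product of fixed size was computed in Ref.~\cite{haas}.

In growing dimension the closest results concern products of $N$ independent $n\times n$ Gaussian matrices, where $N/n$ plays the role of $t$. For complex matrices the local statistics change character at $N\asymp n$ \cite{abk,lww}. For real matrices Hanin and Paouris \cite{hp} proved that all $n$ exponents are jointly close to Gaussian, uniformly over convex sets, if $N/n\gg n^{7/2}\log^2n\,\log^2(N/n)$. They left open whether the power $7/2$ can be lowered. Truncated orthogonal matrices are treated in Ref.~\cite{dong}. I am not aware of an earlier necessary and sufficient condition for the joint normality of all the exponents.

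This work gives such a condition for the continuous products of Ref.~\cite{gamba}; discrete products are not treated. It also determines the order of the error at every time. Let $d$ be the total variation distance. For all noncompact simple groups of real rank $r\ge2$ and all $t>0$,
\begin{align}
d(P_t,\Gamma_0)&\asymp\min\bigl(1,\sqrt{r/t}\,\bigr),\label{main0}\\
\inf_{v}\,d\bigl(P_t,\cN(v,tI)\bigr)&\asymp\min\bigl(1,\sqrt{r/t^2}\,\bigr),\label{main1}\\
\inf_{\Gamma\ \mathrm{Gaussian}}d(P_t,\Gamma)&\asymp\min\bigl(1,\sqrt{r/t^3}\,\bigr).\label{main2}
\end{align}
Here $\asymp$ means that the ratio of the two sides lies between two positive absolute constants. The infima are attained, up to constants, by Gaussian laws whose parameters are explicit sums of polygamma functions (\emph{cf.} (\ref{cumul}), (\ref{gammas})). There are thus three time scales. The law $\Gamma_0$ is accurate exactly when $t\gg r$, its best translate when $t\gg r^{1/2}$, and some Gaussian law when $t\gg r^{1/3}$.

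The upper bound starts from a shift of contour in Harish-Chandra's expansion, as in Ref.~\cite{aj}. Uniformity in the group comes from an explicit majorant of that expansion and from dimension-free Gaussian inequalities. This method stops at $t\asymp r^{1/3}$. Below that scale the lower bound rests on a formula for the characteristic function of a single gap of the spectrum. Its error is exponentially small in $t$ uniformly in the rank, although other gaps may be almost closed.

The plan is the following. Sec.~\ref{walk} describes the process $x_t$, and Sec.~\ref{cfun} extracts the corrections from the $\hc$-function. Secs.~\ref{dens}, \ref{gap} and \ref{short} deal with long, intermediate and short times. The main theorem is stated in full and proved in Sec.~\ref{stat}, and Sec.~\ref{ex} specializes it to $\mathfrak{sl}(n,\mathbf R)$ and $\mathfrak{sp}(n,\mathbf R)$. Two lemmas on root systems are proved in the Appendix.

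\section{Random walks in the Weyl chamber\label{walk}}

Let $G$ be a connected noncompact Lie group with finite centre and simple real Lie algebra $\mathfrak g$. Let $B$ be the Killing form, $\theta$ a Cartan involution, $\mathfrak g=\mathfrak k+\mathfrak p$ the Cartan decomposition, and $\ga\subset\mathfrak p$ a maximal Abelian subspace, of dimension $r$. As in Ref.~\cite{gamba}, $X$ is the centred Gaussian white noise whose covariance is the inverse of the form
\begin{equation}\label{noise}
\mu B(X,Y)+\nu B(X,\theta Y),\qquad \nu<\mu<-\nu ,
\end{equation}
and (\ref{texp}) is understood in the Stratonovich sense.

Let $\sigma$ be the squared length, with respect to $B$, of the shortest restricted root. Use on $\mathfrak p$ the scalar product $\ip{\,}{\,}=\sigma B$, identify $\ga$ with its dual, and put
\begin{equation}\label{time}
t=\frac{\sigma T}{\mu-\nu},\qquad \epsilon=\sqrt{r/t^3}.
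\end{equation}
Then $1\le|\alpha|\le2$ for every restricted root, and the $\mathfrak p$-component of the noise is standard in the time $t$. The scalar product is extended bilinearly to $\ga+i\ga$.

Write $\Sigma^+$ for the positive restricted roots, $\Pi$ for the simple ones, $\ga_+$ for the open Weyl chamber and $s_\alpha$ for the reflections. The multiplicity of $\alpha$ is $m_\alpha$, which is zero if $\alpha$ is not a root. Sums and products over roots run over $\Sigma^+$. Set
\[
\rho=\frac12\sum_\alpha m_\alpha\alpha,\qquad \rho_\alpha=\ip\rho\alpha,\qquad q_\alpha=\frac{m_\alpha}{\rho_\alpha^2},\qquad \delta(x)=\prod_\alpha\bigl(2\sinh\alpha(x)\bigr)^{m_\alpha}.
\]
The letters $c,C$ denote positive absolute constants which may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are absolute too. Total variation is normalized by $d(P,P')=\sup_E|P(E)-P'(E)|$.

\begin{lemma}\label{roots}
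Let $r\ge2$, and let $\alpha,\beta\in\Sigma^+$.
\begin{enumerate}
\item[(a)] $2\rho_\alpha$ is at least the height of $\alpha$, so that $\rho_\alpha\ge\frac12$. Moreover $2\rho_\alpha\ge(\frac12m_{\alpha/2}+m_\alpha+2m_{2\alpha})|\alpha|^2$, with equality if $\alpha\in\Pi$.
\item[(b)] $\sum_{\gamma\not\perp\beta}q_\gamma\le C$ and $\sum_\gamma q_\gamma\le Cr$.
\item[(c)] $|\sum_\gamma q_\gamma u_\gamma\gamma|^2\le C\sum_\gamma q_\gamma u_\gamma^2$ for real $u_\gamma$, and $\sum_\gamma q_\gamma\gamma(v)^2\le C|v|^2$ for $v\in\ga$.
\item[(d)] At least $r/2$ simple roots $\gamma$ satisfy $\rho_\gamma\le C$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. From now on $r\ge2$. This assumption enters only through (d), so everything below holds for $r=1$ with constants depending on $\dim G$.

Define $x_t\in\overline{\ga_+}$ by $g(T)\in K\exp(x_t)K$, where $K=\exp\mathfrak k$. Its law is $P_t$ and its density $p_t$. In a nontrivial finite-dimensional representation, with $\mathfrak k$ acting by skew-hermitian and $\mathfrak p$ by hermitian operators, the finite-time Lyapunov exponents are the values of the weights at $x_t/T$. Labelled by the weights, they are an injective linear image of $x_t$. It is therefore enough to study $P_t$.

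The right-invariant vector fields of $\mathfrak k$ annihilate functions on $K\backslash G$. Hence $Kg(T)$ is the Brownian motion of this symmetric space, and $x_t$ is its radial part. It satisfies
\begin{equation}\label{sde}
\mathrm dx_t=\mathrm dW_t+b(x_t)\dd t,\qquad b(x)=\tfrac12\nabla\log\delta(x)=\tfrac12\sum_\alpha m_\alpha\coth\alpha(x)\,\alpha,\qquad x_0=0,
\end{equation}
where $W$ is a standard Brownian motion in $\ga$. From any starting point this equation has a unique strong solution, which lies in $\ga_+$ for $t>0$ and satisfies $x_t/t\to\rho$ almost surely \cite[Sec.~4]{schapira}. The generator is
\[
L=\tfrac12\Delta+\partial_\rho+\sum_\gamma\frac{m_\gamma}{e^{2\gamma(x)}-1}\,\partial_\gamma .
\]

For every $1$-Lipschitz function $f$ on $\ga$ and every real $u$,
\begin{equation}\label{conc}
\operatorname{Var}f(x_t)\le t,\qquad \E\, e^{u(f(x_t)-\E f(x_t))}\le e^{u^2t/2}.
\end{equation}
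The argument is standard. Since $\log\delta$ is concave, the distance between two solutions of (\ref{sde}) driven by the same $W$ does not increase. So $f_s(x)=\E_xf(x_s)$ is $1$-Lipschitz, and the martingale $f_{t-s}(x_s)$, $0\le s\le t$, has quadratic variation at most $t$.

\section{Decomposition of the $\hc$-function\label{cfun}}

The Gindikin--Karpelevich formula \cite[Ch.~IV, Thm.~6.14]{helgason84}, combined with the duplication formula for the Gamma function, reads
\[
\frac1{\hc(\rho+z)}=e^{\ell(z)},\qquad \ell(z)=\sum_\alpha\bigl[f_\alpha(\rho_\alpha+\alpha(z))-f_\alpha(\rho_\alpha)\bigr],
\]
where
\[
f_\alpha(u)=\log\frac{\Gamma\bigl(u/|\alpha|^2+m_{\alpha/2}/4+m_\alpha/2\bigr)}{\Gamma\bigl(u/|\alpha|^2+m_{\alpha/2}/4\bigr)},\qquad \re u>0 .
\]
The integral formula for the digamma function $\psi$ gives
\begin{equation}\label{laplace}
f_\alpha'(u)=\int_0^\infty e^{-us}w_\alpha(s)\dd s,\qquad w_\alpha(s)=e^{-|\alpha|^2sm_{\alpha/2}/4}\,\frac{1-e^{-|\alpha|^2sm_\alpha/2}}{1-e^{-|\alpha|^2s}} .
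\end{equation}
Here $0<w_\alpha\le m_\alpha$, and $w_\alpha\ge\frac12$ if $\alpha\in\Pi$. Therefore
\begin{equation}\label{fk}
|f_\alpha^{(k)}(u)|\le(k-1)!\,m_\alpha(\re u)^{-k}\qquad(k\ge1).
\end{equation}
In particular $|f_\alpha^{(k)}(u)|\le Cq_\alpha$ for $k=2,3,4$ and $\re u\ge\rho_\alpha/2$.

The first three derivatives of $\ell$ at $0$ are $\eta$, $-Q$ and $\Theta$, where
\begin{equation}\label{cumul}
\eta=\sum_\alpha f_\alpha'(\rho_\alpha)\,\alpha,\qquad Q=-\sum_\alpha f_\alpha''(\rho_\alpha)\,\alpha\otimes\alpha,\qquad \Theta=\sum_\alpha f_\alpha'''(\rho_\alpha)\,\alpha^{\otimes3}.
\end{equation}
By (\ref{laplace}), the functions $f'_\alpha$, $-f''_\alpha$, $f'''_\alpha$ are positive and decreasing on $(0,\infty)$. The next lemma is also proved in the Appendix; $\|\cdot\|$ is the Hilbert--Schmidt norm.

\begin{lemma}\label{sizes}
\begin{enumerate}
\item[(a)] $|\eta|^2\asymp\|Q\|^2\asymp\|\Theta\|^2\asymp r$.
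\item[(b)] $0\le Q\le CI$, and $|\alpha(\eta)|\le C\rho_\alpha$ for $\alpha\in\Pi$.
\item[(c)] There is an absolute $r_0$ such that for $r\ge r_0$ there is a set $J$ of at least $cr$ mutually orthogonal simple roots with $c\le\Theta(\alpha,\alpha,\alpha)\le C$ for $\alpha\in J$.
\end{enumerate}
\end{lemma}

The Gaussian laws to be compared with $P_t$ are
\begin{equation}\label{gammas}
\Gamma_0=\cN(t\rho,tI),\qquad \Gamma_1=\cN(t\rho+\eta,tI),\qquad \Gamma_2=\cN(t\rho+\eta,S),\quad S=tI-Q .
\end{equation}
The last one is defined when $S$ is positive definite. For $t\ge C$ one has $\frac t2I\le S\le tI$.

\section{Decomposition of the density\label{dens}}

Let $\varphi_\lambda$ be the spherical function, with the convention $L\varphi_\lambda=\frac12(\ip\lambda\lambda-|\rho|^2)\varphi_\lambda$, and let $\mathcal W$ be the Weyl group. Gangolli's formula for the heat kernel \cite{gangolli} states that, for $x\in\ga_+$,
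\begin{equation}\label{heat}
p_t(x)=\frac{\delta(x)}{(2\pi)^r|\mathcal W|}\int_\ga e^{-t(|\xi|^2+|\rho|^2)/2}\,\frac{\varphi_{i\xi}(x)}{\hc(i\xi)\hc(-i\xi)}\dd\xi .
\end{equation}
For regular $\lambda\in i\ga$, Harish-Chandra's expansion \cite[Ch.~IV, \S5]{helgason84} is
\begin{equation}\label{hcexp}
\delta^{1/2}(x)\varphi_\lambda(x)=\sum_{w\in\mathcal W}\hc(w\lambda)e^{\ip{w\lambda}x}\Psi(-w\lambda,x),\qquad \Psi(\lambda,x)=\sum_\kappa\Psi_\kappa(\lambda)e^{-\kappa(x)} .
\end{equation}
Here $\kappa$ runs over the combinations of simple roots with nonnegative even coefficients, and $\Psi_0=1$. The function $e^{-\ip\lambda x}\Psi(\lambda,x)$ is an eigenfunction, with eigenvalue $\ip\lambda\lambda$, of
\[
\delta^{1/2}(2L+|\rho|^2)\delta^{-1/2}=\Delta-\sum_\alpha\frac{v_\alpha}{4\sinh^2\alpha(x)},\qquad v_\alpha=m_\alpha(m_\alpha+2m_{2\alpha}-2)|\alpha|^2 .
\]
Equivalently,
\begin{equation}\label{rec}
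\bigl(|\kappa|^2+2\ip\lambda\kappa\bigr)\Psi_\kappa=\sum_\alpha\sum_{j\ge1}jv_\alpha\Psi_{\kappa-2j\alpha}.
\end{equation}

\begin{lemma}\label{major}
Let $U(x)=\sum_\alpha m_\alpha/(e^{2\alpha(x)}-1)$. If $x\in\ga_+$ and $\re\lambda\in\frac12\rho+\overline{\ga_+}$, then $|\Psi(\lambda,x)-1|\le e^{U(x)}-1$.
\end{lemma}

\begin{proof}
Expand $e^{U}=\sum A_\kappa e^{-\kappa}$, with $A_0=1$. Differentiation along $\rho$ gives
\[
\ip\rho\kappa A_\kappa=\sum_\alpha\sum_{j\ge1}2j\rho_\alpha m_\alpha A_{\kappa-2j\alpha}.
\]
By Lemma~\ref{roots}(a), $|v_\alpha|\le2\rho_\alpha m_\alpha$. The factor on the left of (\ref{rec}) has real part at least $\ip\rho\kappa$. Hence $|\Psi_\kappa|\le A_\kappa$, by induction on the height of $\kappa$.
\end{proof}

On the larger tube $\re\lambda\in\overline{\ga_+}$ that factor has real part at least $|\kappa|^2\ge c_G\ip\rho\kappa$, for some $c_G>0$ depending on $G$. The same argument with $U/c_G$ shows that, for fixed $x$, the function $\Psi$ is bounded and continuous on this tube and holomorphic in its interior. The function $1/\hc$ is holomorphic there and grows polynomially.

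Insert (\ref{hcexp}) in (\ref{heat}). The $|\mathcal W|$ terms give equal integrals, and the contour can be moved to $\lambda=\rho+z$, $z=y+i\xi$, for any $y$ with $\rho+y\in\ga_+$. The result is
\[
p_t(x)=\frac{D(x)}{(2\pi)^r}\int_\ga e^{t\ip zz/2-\ip z{x-t\rho}+\ell(z)}\,\Psi(\rho+z,x)\dd\xi ,
\]
where $D(x)=\prod_\alpha(1-e^{-2\alpha(x)})^{m_\alpha/2}$ lies between $e^{-U(x)}$ and $1$. Write
\[
\ell(z)=\ip\eta z-\tfrac12\ip{Qz}z+R(z),
\]
and, assuming $S>0$, choose $y$ by $x=t\rho+\eta+Sy$. The exponent becomes $-\frac12\ip{Sy}y-\frac12\ip{S\xi}\xi+R(z)$. If $\gamma_2$ is the density of $\Gamma_2$, one obtains the exact formula
\begin{equation}\label{exact}
\frac{p_t(x)}{\gamma_2(x)}=D(x)\,\E_\xi\bigl[\Psi(\rho+z,x)\,e^{R(z)}\bigr],\qquad \xi\sim\cN(0,S^{-1}),
\end{equation}
valid when $x$ and $\rho+y$ lie in $\ga_+$.

When $x$ has law $\Gamma_2$, the vectors $y$ and $\xi$ are independent and have the same law. Define
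\[
H(x)=\tfrac16\E_\xi\,\Theta(z,z,z)=\tfrac16\Theta(y,y,y)-\tfrac12\E_\xi\,\Theta(y,\xi,\xi).
\]
This is a combination of Hermite polynomials of degree exactly three in the standard Gaussian vector $Y=S^{1/2}y$. For $t\ge C$, Lemma~\ref{sizes} gives
\begin{equation}\label{normH}
\|H\|_{L^2(\Gamma_2)}^2=\tfrac16\bigl\|(S^{-1/2})^{\otimes3}\Theta\bigr\|^2\asymp\epsilon^2 .
\end{equation}
Note that $t^{-1/2}\le\epsilon^{1/3}$, so that $t$ is large whenever $\epsilon$ is small.

\begin{proposition}\label{expansion}
If $\epsilon$ is smaller than an absolute constant, then
\[
\int_\ga|p_t-(1+H)\gamma_2|\dd x\le C\epsilon\,(\epsilon+t^{-1/2}).
\]
\end{proposition}

\begin{proof}
Expectations and norms refer to the Gaussian pair $(y,\xi)$, whose covariance is at most $2I/t$. The Maurey--Pisier inequality \cite[Thm.~2.2]{pisier} gives, for real locally Lipschitz $f$ and $p=2,4$,
\begin{equation}\label{mp}
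\|f-\E f\|_p\le Ct^{-1/2}\|\nabla f\|_p,\qquad \E\,e^{f-\E f}\le\E\,e^{C|\nabla f|^2/t}.
\end{equation}
Since $r\le t^3$, both $re^{-ct}$ and its square root are $O(\epsilon t^{-1/2})$.

\emph{i) Truncation.} One has $R(z)=\sum_\alpha R_\alpha(\alpha(z))$, where $R_\alpha(w)$ is $f_\alpha(\rho_\alpha+w)$ minus its Taylor polynomial of degree two. Let $\tilde R_\alpha$ be $R_\alpha$ composed with the nearest-point projection on the half-plane $\re w\ge-\rho_\alpha/2$, and put $\tilde R(z)=\sum_\alpha\tilde R_\alpha(\alpha(z))$. By (\ref{fk}), and because $|w|\ge\frac14$ outside the half-plane, the real gradients satisfy almost everywhere
\[
|\nabla\tilde R_\alpha(w)|\le Cq_\alpha\min(|w|,|w|^2),\qquad \bigl|\nabla\bigl(\tilde R_\alpha(w)-\tfrac16f_\alpha'''(\rho_\alpha)w^3\bigr)\bigr|\le Cq_\alpha|w|^3 .
\]
Lemma~\ref{roots}(c) then gives
\begin{equation}\label{grad}
|\nabla\tilde R|\le C\Lambda,\qquad \bigl|\nabla\bigl(\tilde R-\tfrac16\Theta(z,z,z)\bigr)\bigr|^2\le C\sum_\alpha q_\alpha|\alpha(z)|^6,
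\end{equation}
where $\Lambda^2=\sum_\alpha q_\alpha\min(|\alpha(z)|^2,|\alpha(z)|^4)$.

\emph{ii) Moments.} The law of $\alpha(z)$ is invariant under rotations of $\mathbf C$. Thus $\E\,\Theta(z,z,z)=0$. Also $\tilde R_\alpha$ is holomorphic on $|w|<\frac14$ and vanishes at $0$, so this disc contributes nothing to $\E\tilde R_\alpha(\alpha(z))$. Outside the disc $|\tilde R_\alpha(w)|\le Cq_\alpha|w|^2$. Hence $|\E\tilde R|\le Cre^{-ct}$. By Lemma~\ref{roots}(b) and Minkowski's inequality, $\|\Lambda^2\|_2\le Cr/t^2$. Now (\ref{mp}) and (\ref{grad}) yield
\begin{equation}\label{mom}
\|\tilde R\|_4\le C\epsilon,\qquad \|\tilde R-\tfrac16\Theta(z,z,z)\|_2\le C\epsilon t^{-1/2}.
\end{equation}
The function $\Lambda$ is $C$-Lipschitz by Lemma~\ref{roots}(c), so $\Pb(|\Lambda-\E\Lambda|>u)\le2e^{-ctu^2}$. Moreover $(\E\Lambda)^2/t\le C\epsilon^2$. For large $t$ it follows that $\E\,e^{C\Lambda^2/t}$ is bounded by an absolute constant, and (\ref{mp}) gives $\E\,e^{2|\re\tilde R|}\le C$. From $|e^w-1-w|\le|w|^2e^{|\re w|}$, (\ref{mom}) and the Cauchy--Schwarz inequality,
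\begin{equation}\label{expR}
\E\,\bigl|e^{\tilde R}-1-\tfrac16\Theta(z,z,z)\bigr|\le C\epsilon(\epsilon+t^{-1/2}).
\end{equation}

\emph{iii) Conclusion.} Let $\Omega$ be the set of $x$ such that $|\alpha(y)|\le\rho_\alpha/2$ and $\alpha(x)\ge t\rho_\alpha/2$ for all $\alpha\in\Pi$, and hence for all $\alpha\in\Sigma^+$. By Lemma~\ref{sizes}(b), $\Gamma_2(\Omega^c)\le Cre^{-ct}$. On $\Omega$ one has $R=\tilde R$ and
\[
U(x)\le C\sum_\alpha q_\alpha\rho_\alpha^2e^{-t\rho_\alpha}\le Cre^{-ct}.
\]
So $|D\Psi-1|\le Cre^{-ct}$ there, by Lemma~\ref{major}. Together with (\ref{exact}) and (\ref{expR}), this bounds the integral over $\Omega$ as required. On the complement, $\int_{\Omega^c}|1+H|\gamma_2\le C(re^{-ct})^{1/2}$. Finally $p_t$ and $(1+H)\gamma_2$ both have integral one, so $\int_{\Omega^c}p_t$ is at most the sum of these two bounds.
\end{proof}

For lower bounds it is convenient to use the symmetry of Gaussian laws. Let $P_t^{a}$ be the image of $P_t$ under $x\mapsto2a-x$. If $\Gamma$ is Gaussian with mean $a$, the triangle inequality gives
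\begin{equation}\label{sym}
d(P_t,\Gamma)\ge\tfrac12d(P_t,P_t^a).
\end{equation}

\begin{corollary}\label{long}
There is an absolute $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, one has $d(P_t,\Gamma_2)\le C\epsilon$ and $d(P_t,P_t^a)\ge c\epsilon$ for every $a\in\ga$.
\end{corollary}

\begin{proof}
The first bound follows from Proposition~\ref{expansion} and (\ref{normH}). For the second, use the variable $Y$, with standard Gaussian density $\phi$. The reflection is $Y\mapsto v-Y$ for some $v$, and $H$ is odd. So
\[
2d(P_t,P_t^a)=\int\bigl|(1+H(Y))\phi(Y)-(1-H(Y-v))\phi(Y-v)\bigr|\dd Y+O(\epsilon^{4/3}).
\]
The integral is at least $c\min(1,|v|)-C\epsilon$. This suffices if $|v|\ge A\epsilon$, with $A$ a large absolute constant and $\epsilon_0$ small.

Let now $|v|\le A\epsilon$. In $L^1(\mathrm dY)$ one has $\phi(Y-v)=(1+\ip vY)\phi(Y)+O(|v|^2)$, and translation by $v$ changes $H\phi$ by at most $\int|\partial_v(H\phi)|\le C|v|\epsilon$. The integral therefore equals $\E|2H-\ip vY|+O(\epsilon^2)$. On Gaussian polynomials of degree at most three the $L^1$ and $L^2$ norms are equivalent, with constants independent of the dimension \cite[Ch.~5]{janson}. Since $H$ is orthogonal to $\ip vY$, this expectation is at least $c\|H\|_2\ge c\epsilon$.
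\end{proof}

\section{Statistics of a single gap\label{gap}}

The gaps of the spectrum are the variables $\alpha(x_t)$, $\alpha\in\Pi$. The following formula is of mod-Gaussian type \cite{jkn}. It requires no relation between $t$ and $r$.

\begin{proposition}\label{onegap}
There are absolute $t_0,c_0>0$ such that, for $t\ge t_0$, $\alpha\in\Pi$ and $\zeta\in[-c_0,c_0]$,
\begin{equation}\label{char}
\E\,e^{i\zeta\alpha(x_t)}=\exp\bigl(i\zeta t\rho_\alpha-\tfrac12t\zeta^2|\alpha|^2+\ell(i\zeta\alpha)\bigr)+O(e^{-ct}).
\end{equation}
\end{proposition}

It will be used together with the expansion
\begin{equation}\label{taylor}
\ell(i\zeta\alpha)=i\zeta\alpha(\eta)+\tfrac12\zeta^2\ip{Q\alpha}\alpha-\tfrac i6\zeta^3\Theta(\alpha,\alpha,\alpha)+O(\zeta^4),
\end{equation}
which follows from (\ref{fk}) and Lemma~\ref{roots}(b). The quadratic and cubic coefficients are $O(1)$.

\begin{proof}
Call $t\ge1$ \emph{good} if $\E\beta(x_s)\ge s\rho_\beta/2$ for all $s\ge t$ and all $\beta\in\Pi$, and hence all $\beta\in\Sigma^+$. The law of large numbers and (\ref{conc}) give $\E x_s/s\to\rho$. Since $\E x_s$ is continuous in $s$, the good times form a half-line $[t_*,\infty)$. Steps i) and ii) prove (\ref{char}) for good $t$, and step iii) bounds $t_*$.

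\emph{i) A cut-off that removes the singular drift.} Let $\cR$ be the set of positive roots not orthogonal to $\alpha$. Put
\[
N(x)=\sum_{\beta\in\cR}e^{-\beta(x)},\qquad \cE(x)=\sum_{\beta\in\cR}e^{-\beta(x)}\Bigl(\rho_\beta+\sum_{\gamma\not\perp\beta}m_\gamma e^{-\gamma(x)}\Bigr).
\]
Let $\chi=\chi_0(N)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,\frac16]$ and to $0$ on $[\frac13,\infty)$. Then $1-\chi\le6N\le12\cE$.

Let $x\in\ga_+$ lie in the support of $\chi$, so that $\beta(x)>1$ for all $\beta\in\cR$. I claim that for every $\gamma\in\Sigma^+$
\begin{equation}\label{cancel}
|\partial_\gamma N(x)|\le C\min(1,\gamma(x))\sum_{\beta\in\cR,\ \beta\not\perp\gamma}e^{-\beta(x)} .
\end{equation}
This is clear if $\gamma(x)\ge\frac14$. If $\gamma(x)<\frac14$, then $\gamma\notin\cR$, that is, $\gamma\perp\alpha$. For $\beta\in\cR$ the root $s_\gamma\beta$ is then not orthogonal to $\alpha$. It is positive, because $|(s_\gamma\beta)(x)-\beta(x)|\le4\gamma(x)<1$. So $s_\gamma$ permutes $\cR$, and
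\[
\partial_\gamma N=-\frac12\sum_{\beta\in\cR}\ip\beta\gamma\bigl(e^{-\beta(x)}-e^{-(s_\gamma\beta)(x)}\bigr),
\]
which gives (\ref{cancel}). Since $\min(1,u)/(e^{2u}-1)\le Ce^{-u}$, it follows that $|LN|\le C\cE$ on the support of $\chi$. Also $|\nabla N|\le2N$. Hence $|\nabla\chi|+|L\chi|\le C\cE$ on $\ga_+$.

For complex $z$ with $|z|\le1$ let
\[
F(s,x)=\exp\bigl(z(\alpha(x)-s\rho_\alpha)-\tfrac12sz^2|\alpha|^2\bigr),\qquad F_s=F(s,x_s).
\]
Then $(\partial_s+\frac12\Delta+\partial_\rho)F=0$, and $\partial_\gamma F=0$ unless $\gamma\in\cR$. Using $m_\gamma\le2\rho_\gamma$, one obtains
\begin{equation}\label{drift}
|(\partial_s+L)(F\chi)|\le C|F|\,\cE .
\end{equation}

Let $t$ be good and $s\ge t$. By (\ref{conc}), for every $\beta\in\Sigma^+$,
\begin{equation}\label{tail}
\Pb\bigl(\beta(x_s)\le s\rho_\beta/4\bigr)\le e^{-s\rho_\beta^2/128}\le e^{-s\rho_\beta/256}.
\end{equation}
So $\|e^{-\beta(x_s)}\|_4\le2e^{-cs\rho_\beta}$. The inequalities of Minkowski and H\"older and Lemma~\ref{roots}(b) give $\|\cE(x_s)\|_2\le Ce^{-c_1s}$, with an absolute $c_1\in(0,2^{-10}]$. Again by (\ref{conc}),
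\begin{equation}\label{F2}
\|F_s\|_2\le\exp\bigl(|\re z|\,|\E\alpha(x_s)-s\rho_\alpha|+6|z|^2s\bigr).
\end{equation}
Apply It\^o's formula to $F\chi$. The stochastic integral is a martingale because $|\nabla(F\chi)|\le C|F|$. From (\ref{drift}) and $1-\chi\le12\cE$ one gets, for all $t'\ge t$,
\begin{equation}\label{cauchy}
|\E F_{t'}-\E F_t|\le C\sup_{s\ge t}e^{-c_1s/2}\|F_s\|_2 .
\end{equation}
Fix $c_0\le\frac1{16}$ with $6c_0^2\le c_1/4$.

\emph{ii) The limit $t'\to\infty$.} Keep $G$ fixed. Since $\E\alpha(x_s)-s\rho_\alpha=o(s)$, (\ref{F2}) gives $\|F_s\|_2\le C_Ge^{c_1s/3}$ for $|z|\le c_0$, with $C_G$ depending on $G$. By (\ref{cauchy}), the holomorphic functions $z\mapsto\E F_s$ converge uniformly on this disc.

To identify the limit, take $z$ real, so that $\lambda=\rho+z\alpha\in\ga_+$. The function $\Phi(x)=e^{-z\alpha(x)}\varphi_\lambda(x)$ is bounded on $\ga_+$ and tends to $\hc(\lambda)$ as $\min_{\beta\in\Pi}\beta(x)\to\infty$ \cite[Ch.~IV, Thm.~6.14 and its proof]{helgason84}. The spherical transform of the heat kernel is $\E\varphi_\lambda(x_s)=e^{s(|\lambda|^2-|\rho|^2)/2}$, which is another form of the Gaussian law of the Iwasawa factor. It says that $\E[F_s\Phi(x_s)]=1$. By (\ref{tail}), the event $\min_{\beta\in\Pi}\beta(x_s)\le s/8$ has probability at most $re^{-2c_1s}$, so its contribution to $\E F_s$ tends to zero. Hence $\E F_s\to1/\hc(\lambda)=e^{\ell(z\alpha)}$. By analytic continuation this holds on the whole disc.

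For $z=i\zeta$, (\ref{F2}) gives $\|F_s\|_2\le e^{c_1s/4}$, with no dependence on $G$. Letting $t'\to\infty$ in (\ref{cauchy}) proves (\ref{char}) for every good $t$, with absolute constants.

\emph{iii) All times $t\ge t_0$ are good.} Let $t$ be good and put $u=\E\alpha(x_t)-t\rho_\alpha-\alpha(\eta)$. By the variance bound (\ref{conc}), the left side of (\ref{char}) is $e^{i\zeta\E\alpha(x_t)}+O(t\zeta^2)$. Comparison with (\ref{char}) and (\ref{taylor}) gives
\[
|e^{i\zeta u}-1|\le Ct\zeta^2+Ce^{-ct},\qquad|\zeta|\le c_0 .
\]
If $|u|\ge\pi/c_0$, take $\zeta=\pi/|u|$. In either case $|u|\le C\sqrt t$ once $t\ge C$. By Lemma~\ref{sizes}(b), there is thus an absolute $t_0\ge1$ such that $\E\alpha(x_t)\ge\frac34t\rho_\alpha$ for all $\alpha\in\Pi$ and all good $t\ge t_0$. If $t_*>t_0$, this inequality at $t_*$ and continuity would produce a good time smaller than $t_*$. So $t_*\le t_0$.
\end{proof}

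Each gap indexed by $J$ thus has a skewness of order $t^{-3/2}$. These small asymmetries add up.

\begin{corollary}\label{middle}
After increasing $t_0$ if necessary, $d(P_t,P_t^a)\ge c\min(1,\epsilon^2)$ for all $r\ge r_0$, $t\ge t_0$ and $a\in\ga$.
\end{corollary}

\begin{proof}
Let $\alpha\in J$ and $k\in\{1,2\}$. By (\ref{char}) and (\ref{taylor}), the number $\E\exp(ik\alpha(x_t-a)/\sqrt t)$ has modulus at least $c$ and argument
\[
\vartheta_k=k\,\frac{\alpha(t\rho+\eta-a)}{\sqrt t}-\frac{k^3\,\Theta(\alpha,\alpha,\alpha)}{6t^{3/2}}+O(t^{-2}).
\]
The centre $a$ drops out of $\vartheta_2-2\vartheta_1$, and by Lemma~\ref{sizes}(c)
\[
ct^{-3/2}\le|\sin(\vartheta_2-2\vartheta_1)|\le|\sin\vartheta_2|+2|\sin\vartheta_1| .
\]
One can therefore choose $k_\alpha\in\{\pm1,\pm2\}$ such that
\[
f(x)=\sum_{\alpha\in J}\sin\bigl(k_\alpha\,\alpha(x-a)/\sqrt t\,\bigr)
\]
has mean $m\ge c|J|t^{-3/2}$ under $P_t$. Under $P_t^a$ its mean is $-m$. The roots in $J$ are orthogonal, so $|\nabla f|^2\le16|J|/t$. By (\ref{conc}), the variance of $f$ is at most $16|J|$ under both laws.

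Take a coupling $(x,x')$ of the two laws with $\Pb(x\ne x')=d(P_t,P_t^a)$. By the Cauchy--Schwarz inequality,
\[
4m^2\le d(P_t,P_t^a)\,\E(f(x)-f(x'))^2\le d(P_t,P_t^a)\,(4m^2+64|J|).
\]
Since $m^2/|J|\ge c\epsilon^2$, the claim follows.
\end{proof}

\section{Small gaps at short times\label{short}}

At bounded times the obstruction is different. A gap is positive but is not concentrated on the scale of its own size, and no Gaussian variable comes close to having both properties.

Write $p_t=\mathrm{const}\cdot\delta\,h_t$, where $h_t(x)$ is the heat kernel of $K\backslash G$ between the origin and $K\exp x$. Monotonicity properties of $h_t$ also appear in Ref.~\cite{ao}. The one needed here follows from the classical comparison principle for cooperative systems.

\begin{lemma}\label{mono}
If $x,x'\in\ga_+$ and $x-x'$ is a nonnegative combination of simple roots, then $h_t(x)\le h_t(x')$.
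\end{lemma}

\begin{proof}
For $\alpha\in\Pi$ one has $\partial_\alpha b=-\frac12\sum_\beta m_\beta\ip\beta\alpha\,\beta/\sinh^2\beta(x)$. Pair each $\beta$ such that $\ip\beta\alpha<0$ with $s_\alpha\beta$. These two roots have the same nonnegative coefficient on each simple root $\alpha'\ne\alpha$, and $(s_\alpha\beta)(x)>\beta(x)$. So the pair contributes a nonnegative amount to the $\alpha'$-coefficient of $\partial_\alpha b$. The remaining roots contribute nothing to it. Thus, in the basis $\Pi$, the Jacobian matrix of $b$ has nonnegative off-diagonal entries on $\ga_+$.

Solve (\ref{sde}) from $x$ and from $x'$ with the same $W$. The difference $x_s-x_s'$ solves a linear equation whose matrix is an average of such Jacobians. It therefore remains a nonnegative combination of simple roots, and
\[
|x_t|^2-|x_t'|^2=\ip{x_t-x_t'}{x_t+x_t'}\ge0 .
\]
So $\Pb_x(|x_t|\le u)\le\Pb_{x'}(|x_t|\le u)$. Divide by the volume of the ball of radius $u$ in $K\backslash G$ and let $u\to0$.
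\end{proof}

\begin{proposition}\label{early}
For every $t_1>0$ there is $c(t_1)>0$, independent of $G$, such that $d(P_t,\Gamma)\ge c(t_1)$ for all $0<t\le t_1$ and all Gaussian laws $\Gamma$.
\end{proposition}

\begin{proof}
Choose $\alpha\in\Pi$ with $\rho_\alpha\le C$, so that $m_\alpha+m_{2\alpha}\le C$, and put $u_t=\alpha(x_t)$. The pairing used above gives $\alpha(b(x))\le\rho_\alpha\coth\alpha(x)\le\rho_\alpha(1+1/\alpha(x))$. It\^o's formula and Gronwall's lemma then give $\E u_t^2\le C(t_1)$.

The linear map $x\mapsto x'=x-\frac34\alpha(x)\alpha/|\alpha|^2$ sends $\ga_+$ into itself, has determinant $\frac14$, and divides $\alpha(x)$ by $4$. By Lemma~\ref{mono}, $h_t(x')\ge h_t(x)$. Consider the product of the factors of $\delta$ other than those of $\alpha$ and $2\alpha$. It is log-concave on the segment from $x$ to $s_\alpha x$ and has equal values at the two ends. So it is at least as large at $x'$ as at $x$. The two remaining factors decrease by a bounded ratio as long as $\alpha(x)$ is bounded. Consequently, for any $A>0$ and any interval $E\subset(0,A]$,
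\begin{equation}\label{shrink}
\Pb(u_t\in\tfrac14E)\ge c(A)\,\Pb(u_t\in E).
\end{equation}

Suppose that $d(P_t,\Gamma)\to0$ along a sequence of groups, times $t\le t_1$ and Gaussian laws. Let $\cN(m,s^2)$ be the image of $\Gamma$ under $\alpha$. Since $u_t>0$, one has $m/s\to+\infty$. So $\Pb(u_t\in E)\to1$ for $E=[2m/3,4m/3]$. The bound on $\E u_t^2$ shows that $m$ stays bounded. As $\frac14E$ is disjoint from $E$, this contradicts (\ref{shrink}).
\end{proof}

\section{Statistics of the Lyapunov spectrum\label{stat}}

\begin{theorem}
Let $G$ be a connected noncompact simple real Lie group with finite centre and real rank $r\ge2$. Let $P_t$ be the law of the Cartan projection of the product (\ref{texp}) with the noise (\ref{noise}), in the time (\ref{time}). Then (\ref{main0}), (\ref{main1}) and (\ref{main2}) hold for all $t>0$, with absolute constants. Moreover, the laws (\ref{gammas}) satisfy
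\[
d(P_t,\Gamma_1)\asymp\min\bigl(1,\sqrt{r/t^2}\,\bigr),\qquad d(P_t,\Gamma_2)\asymp\min\bigl(1,\sqrt{r/t^3}\,\bigr),
\]
the latter whenever $tI-Q$ is positive definite, and
\begin{equation}\label{profile}
d(P_t,\Gamma_0)=\erf\bigl(|\eta|/\sqrt{8t}\,\bigr)+O(\sqrt r/t).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Arbitrary Gaussian laws.} The upper bounds follow from Corollary~\ref{long} if $\epsilon\le\epsilon_0$, and are trivial otherwise. For the lower bound there are three cases. If $\epsilon\le\epsilon_0$, use (\ref{sym}) and Corollary~\ref{long}. If $\epsilon>\epsilon_0$, $r\ge r_0$ and $t\ge t_0$, use (\ref{sym}) and Corollary~\ref{middle}. In the remaining case $t\le\max(t_0,(r_0/\epsilon_0^2)^{1/3})$, and Proposition~\ref{early} applies.

\emph{Translates of $\Gamma_0$.} Put $\epsilon'=\sqrt r/t$, and let $\epsilon_1\le\epsilon_0$ be a small absolute constant. If $\epsilon\ge\epsilon_1$, then $t\le Cr^{1/3}$ and $\epsilon'\ge c$, so the claims follow from (\ref{main2}).

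Let $\epsilon<\epsilon_1$. For positive definite $S_1,S_2$, Theorem~1.1 of Ref.~\cite{dmr} states that
\[
d\bigl(\cN(0,S_1),\cN(0,S_2)\bigr)\asymp\min\bigl(1,\|S_1^{-1/2}S_2S_1^{-1/2}-I\|\bigr).
\]
With Lemma~\ref{sizes}(a), this gives $d(\Gamma_2,\Gamma_1)\asymp\min(1,\epsilon')$. Taking the difference of two independent samples shows that, for every $v$,
\[
2d\bigl(\Gamma_2,\cN(v,tI)\bigr)\ge d\bigl(\cN(0,2S),\cN(0,2tI)\bigr)\ge c\min(1,\epsilon').
\]
On the other hand $d(P_t,\Gamma_2)\le C\epsilon\le C\epsilon_1^{1/3}\min(1,\epsilon')$, because $\epsilon=\epsilon't^{-1/2}$ and $t^{-1/2}\le\epsilon^{1/3}$. For small $\epsilon_1$, the triangle inequality proves (\ref{main1}) and the estimate for $\Gamma_1$.

\emph{The law $\Gamma_0$.} One has $d(\Gamma_0,\Gamma_1)=\erf(|\eta|/\sqrt{8t})$, which gives (\ref{profile}). By Lemma~\ref{sizes}(a), this main term is of order $\min(1,\sqrt{r/t})$. If $\epsilon'$ is below a small absolute constant, the main term dominates, since $\epsilon'\le\sqrt{\epsilon'}\min(1,\sqrt{r/t})$. Otherwise $r/t\ge c$, and (\ref{main0}) follows from (\ref{main1}).
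\end{proof}

As noted in Sec.~\ref{walk}, the theorem holds in rank one with constants depending on $\dim G$. For a noncompact semisimple group, the components of the Cartan projection in the noncompact simple ideals are independent, each with its own time (\ref{time}). Each of the three distances then lies between the maximum and the sum of the corresponding distances for these ideals. For any fixed group of this kind they are therefore of exact order $T^{-1/2}$, $T^{-1}$ and $T^{-3/2}$ as $T\to\infty$.

\section{Examples\label{ex}}

\paragraph*{The case of $\mathfrak{sl}(n,\mathbf R)$.}
Here $x_t=\operatorname{diag}(x^1,\dots,x^n)$ consists of the logarithms of the singular values of $g(T)$. One has $\ip XY=2\Tr XY$ and $t=T/(n(\mu-\nu))$. The root $x^k-x^l$ has length one, multiplicity one and $\rho_\alpha=(l-k)/2$. Since $f_\alpha'(u)=\psi(u+\frac12)-\psi(u)$, the sum for $\eta$ telescopes. Under $\Gamma_2$, the mean of $x^k$ is $t(n+1-2k)/4+\eta^k$, where
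\[
\eta^k=\frac12\Bigl[\psi\Bigl(\frac{n+1-k}2\Bigr)-\psi\Bigl(\frac k2\Bigr)\Bigr].
\]
For $k\ne l$ the covariance of $x^k$ and $x^l$ is
\[
-\frac t{2n}+\frac14\Bigl[\psi'\Bigl(\frac{|k-l|}2\Bigr)-\psi'\Bigl(\frac{|k-l|+1}2\Bigr)\Bigr],
\]
and the rows of the covariance matrix sum to zero. The terms proportional to $t$ are those of Ref.~\cite{gamba}. In terms of $T/(\mu-\nu)$, the thresholds for $\Gamma_0$, $\Gamma_1$ and $\Gamma_2$ are $n^2$, $n^{3/2}$ and $n^{4/3}$.

As $n\to\infty$,
\[
\frac{|\eta|^2}n\to\frac12\int_0^1\log^2\frac{1-u}u\dd u=\frac{\pi^2}6 .
\]
If $t/n\to s\in(0,\infty)$, then (\ref{profile}) gives the whole transition curve:
\begin{equation}\label{curve}
d(P_t,\Gamma_0)\to\erf\bigl(\pi/\sqrt{48s}\,\bigr).
\end{equation}

\paragraph*{The case of $\mathfrak{sp}(n,\mathbf R)$.}
Here $x_t=\operatorname{diag}(x^1,\dots,x^n,-x^1,\dots,-x^n)$, $\ip XY=\Tr XY$ and $t=T/((2n+2)(\mu-\nu))$. The roots $x^k\pm x^l$ have length $1$, the roots $2x^k$ have length $\sqrt2$, and all multiplicities are one. Under $\Gamma_2$, the mean of $x^k$ is $t(n+1-k)/2+\eta^k$, where
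\[
\eta^k=\frac12\Bigl[\psi\Bigl(n+1-\frac k2\Bigr)-\psi\Bigl(\frac k2\Bigr)+\psi(n+1-k)-\psi\Bigl(n+\frac32-k\Bigr)\Bigr].
\]
The thresholds are again $n^2$, $n^{3/2}$ and $n^{4/3}$. Since $|\eta|^2/n\to\frac12\int_0^1\log^2\frac{2-u}u\dd u=\pi^2/6$, the curve (\ref{curve}) is also unchanged.

\appendix

\section{Estimates on root systems}

The following facts come from the classification of real simple Lie algebras \cite[Ch.~X]{helgason78}. There are finitely many exceptional algebras, all of real rank at most $8$; they affect only the values of the constants. For a classical algebra the positive roots are among
\[
e_i-e_j,\quad e_i+e_j\quad(i<j),\qquad e_i,\quad 2e_i ,
\]
where $e_1,\dots,e_n$ are orthogonal with a common squared length $\frac12$ or $1$, and $n\in\{r,r+1\}$. The roots $e_i\pm e_j$ have a common multiplicity, at most $4$. The roots $e_i-e_{i+1}$ are simple, and $e_i-e_j$ has height $j-i$. The height of $e_i+e_j$ is strictly monotone in each index and is at least $2n-i-j$. The roots $e_i$ and $2e_i$ have height at least $n-i$.

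\begin{proof}[Proof of Lemma~\ref{roots}]
(a) In $2\rho_\alpha=\sum_\gamma m_\gamma\ip\gamma\alpha$, the terms with $s_\alpha\gamma\in\Sigma^+$ sum to zero. The other terms are positive. They include the multiples of $\alpha$, and only these if $\alpha$ is simple. This proves the second statement. The first follows by additivity from $2\rho_\alpha\ge1$ on $\Pi$.

(b) In the classical case a root $\gamma\not\perp\beta$ shares an index with $\beta$. Among such roots, a bounded number of the form $e_i\pm e_j$ have any given height $h$, and each has $q_\gamma\le16/h^2$. There are at most four others, and they have $q_\gamma\le2/\rho_\gamma\le4$. This proves the first bound. The second follows because no root is orthogonal to all of $\Pi$.

(c) The left side of the first inequality is at most $4\sum_{\beta\not\perp\gamma}q_\beta q_\gamma|u_\beta u_\gamma|\le4\sum_{\beta\not\perp\gamma}q_\beta q_\gamma u_\gamma^2$, and (b) applies. The second inequality is dual to the first.

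(d) In the classical case take the $n-1\ge r/2$ roots $e_i-e_{i+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sizes}]
(b) The bound on $Q$ follows from (\ref{fk}) and Lemma~\ref{roots}(c). In $\alpha(\eta)$, the roots $\alpha$ and $2\alpha$ contribute $O(1)$, since $f_\gamma'(\rho_\gamma)\le m_\gamma/\rho_\gamma\le2$. Pair each $\beta$ such that $\ip\beta\alpha<0$ with $s_\alpha\beta$. One has $f_{s_\alpha\beta}=f_\beta$ and $0<\rho_{s_\alpha\beta}-\rho_\beta\le4\rho_\alpha$. By (\ref{fk}) the pair contributes $O(\rho_\alpha q_\beta)$, and Lemma~\ref{roots}(b) finishes the proof.

(c) Take $r_0>8$, so that the algebra is classical. Let $J$ consist of the roots $\alpha=e_i-e_{i+1}$ with $i$ odd and $i\le n/2$. The upper bound follows from Lemma~\ref{roots}(b).

For $\gamma=e_j-e_{j+h}$ the number $\tau_h=f_\gamma'''(\rho_\gamma)$ depends only on $h$. It is positive, and $\tau_1\ge c$ by (\ref{laplace}). The contribution of all these roots to $\Theta(\alpha,\alpha,\alpha)$ telescopes to
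\[
|e_1|^6\bigl[8\tau_1+(\tau_{n-i}-\tau_1)+(\tau_i-\tau_1)\bigr]\ge6|e_1|^6\tau_1 .
\]
Every other root $\gamma\not\perp\alpha$ has height at least $n/2-1$. These roots contribute at most $C\sum q_\gamma/\rho_\gamma\le C/n$ in absolute value. So $\Theta(\alpha,\alpha,\alpha)\ge c$ if $r_0$ is large.

(a) \emph{The matrix $Q$.} Part (b) gives $\|Q\|^2\le Cr$. By (\ref{laplace}) and Lemma~\ref{roots}(d), $\Tr Q\ge cr$. Hence $\|Q\|^2\ge(\Tr Q)^2/r\ge cr$.

\emph{The tensor $\Theta$.} One has $\|\Theta\|^2\le C\sum_{\beta\not\perp\gamma}q_\beta q_\gamma\le Cr$. For $r\ge r_0$ the lower bound follows from (c). For $r<r_0$, choose $\alpha\in\Pi$ with $\rho_\alpha\le C$, and let $\omega$ be the corresponding vector of the basis dual to $\Pi$. Only finitely many root systems are involved, so $|\omega|\le C$. All terms of $\Theta(\omega,\omega,\omega)$ are nonnegative, and that of $\alpha$ is at least $c$. So $\|\Theta\|\ge c$.

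\emph{The vector $\eta$.} In the classical case write $\eta=\sum\eta_ie_i$. The roots $e_j-e_k$ contribute to $\eta_i$ a difference $\sum_{h\le n-i}\tau_h'-\sum_{h\le i-1}\tau_h'$, with $0<\tau_h'\le C/h$. The roots $e_i+e_j$ contribute at most $C\sum_{j\ne i}(2n-i-j)^{-1}$, and $e_i$, $2e_i$ at most $C$. Therefore
\[
|\eta_i|\le C\Bigl(1+\log\frac ni+\log\frac n{n+1-i}\Bigr),
\]
and $|\eta|^2\le Cr$.

For the lower bound put $M=\sum_\alpha m_\alpha$. From $\psi'(s)\ge1/s$ and Lemma~\ref{roots}(a) one gets $f_\alpha'(\rho_\alpha)\ge m_\alpha/(4\rho_\alpha)$. So $\ip\eta\rho\ge M/4$. The Weyl group acts irreducibly on $\ga$, so $\sum_\alpha m_\alpha\,\alpha\otimes\alpha$ is a multiple of the identity, and its trace is at most $4M$. By the Cauchy--Schwarz inequality,
\[
2|\rho|^2=\sum_\alpha m_\alpha\rho_\alpha\le\sqrt M\,\sqrt{4M/r}\;|\rho| .
\]
Thus $|\rho|\le M/\sqrt r$ and $|\eta|\ge\sqrt r/4$.
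\end{proof}

\end{document}
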